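# Sharp Limits of Rate Double Robustness in Semi-Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Running head**: Rate robustness in semi-competing risks

## Abstract

Semi-competing risks data continue to record death and censoring after a non-terminal event. In classical nonparametric theory this follow-up carries no information about the cumulative incidence of that event, and efficient estimators discard it. We show that it changes the attainable rate when the nuisance curves come from machine learning.

Suppose that the fitted event time curves have supremum-norm error $\epsilon$, the fitted treatment and censoring curve has error $\delta$, and the fitted overall survival curve also has error $\epsilon$ in total variation. Assume conditionally independent censoring, positivity, a bounded illness density, a bounded post-illness hazard, and polynomially small errors. The minimax error for the cumulative incidence is then of order $n^{-1/2}$ plus a remainder. The remainder is $\min(\epsilon,\delta)$ if follow-up stops at the first event, and $\min(\epsilon,\delta\sqrt\epsilon)$ if all follow-up is used. It is $\epsilon\delta\log n$ if the process is also marginally Markov with incidence bounded below. Equal errors $n^{-\gamma}$ therefore permit root-$n$ estimation exactly when $\gamma\ge1/2$, $\gamma\ge1/3$ and $\gamma>1/4$, respectively.

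Without the Markov assumption, we characterize which estimands in a broad linear class admit a product rate. We also find the exact local minimax variance at smooth laws, when both errors are slower than root-$n$ and the remainder is negligible. For the cumulative incidence it strictly exceeds the semiparametric efficiency bound, and an estimator with delayed censoring weights attains it.

**Keywords**: AIPCW; cumulative incidence function; marginal Markov model; structure-agnostic minimax risk.

## 1 Introduction

In an illness-death study, death ends the observation of illness, whereas a person who falls ill stays under observation until death or dropout. This asymmetry separates semi-competing risks (Fine et al., 2001) from competing risks. Treatment effects are commonly reported through the risks of illness, of death without illness, and of death after illness.

Qin, Wang and Xu (2026) constructed augmented inverse probability of censoring weighted (AIPCW) estimators of these risks, allowing for confounding and covariate-dependent censoring. Given the nuisance fits, their estimators of the first two risks use each subject only up to the first event. They impose a marginal Markov assumption for the third risk only.

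The main reason to combine such estimators with machine learning is rate double robustness. The bias should be the product of two nuisance errors, so that errors of order $o(n^{-1/4})$ suffice. In continuous time, however, the bias is a Stieltjes integral of one error against the other, which the product of their supremum norms does not control (Ying, 2023).

One line of work assumes directly that this integral is negligible (Wang et al., 2024; Westling et al., 2024; Luo et al., 2025). Another assumes convergence of the hazard functions (Rytgaard et al., 2023). The latter excludes step function fits, and is demanding when diagnoses cluster around examination waves. Qin et al. appeal to this literature and give simulation evidence. This leaves open how accurate the fitted curves must be, and whether the semi-competing structure helps.

We answer both questions in the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025), where only error bounds for the fits are known. In that framework the product rate is optimal for the ordinary average treatment effect. For the cumulative incidence we find three different answers. Under Assumptions A and B below, with all errors equal to $n^{-\gamma}$ and overall survival fitted at that rate in total variation, they are as follows.

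| Data and model | Minimax error | Root-$n$ exactly when |
|---|---|---|
| Stopped at the first event | $n^{-1/2}+n^{-\gamma}$ | $\gamma\ge 1/2$ |
| Semi-competing risks | $n^{-1/2}+n^{-3\gamma/2}$ | $\gamma\ge 1/3$ |
| Semi-competing risks, marginal Markov (Assumption C) | $n^{-1/2}+n^{-2\gamma}\log n$ | $\gamma>1/4$ |

The first line is a benchmark, and our main results concern the other two. The first two lines have the same semiparametric information bound, so data with no Fisher information about the estimand improve its minimax rate. The second rate needs no total variation guarantee on the fit if the all-cause death density has bounded variation.

We prove two further results for the model without the Markov assumption. Within a broad class of linear estimands, a product rate is possible if and only if an illness immediately before death leaves the outcome unchanged. Also, when the fits are slower than root-$n$, the semiparametric bound must be replaced by an explicit variance that is in general larger.

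Several ingredients are classical. Weighting at the end of a time interval comes from the partitioned cost estimator of Bang and Tsiatis (2000). Our limiting influence function is a covariate-adjusted version of that of the mean frequency estimator of Cook and Lawless (1997) and Ghosh and Lin (2000). Hiding a latent variable in fine covariate cells follows Robins and Ritov (1997) and the structure-agnostic papers above. The variance gain from using illness history goes back to Robins and Rotnitzky (1992), and was recently studied for multi-state data by Maltzahn et al. (2026), Mukhin et al. (2026) and Mao (2026). Our contributions are the remainder analysis, the matching lower bounds, and the proof that this gain cannot be obtained uniformly.

Section 2 introduces the model and the estimator. Section 3 gives the minimax rates and Section 4 the minimax variance. Section 5 discusses limitations. All proofs are in the Supplementary Material.

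## 2 AIPCW with delayed weights

### 2.1 Notations and assumptions

Fix a treatment arm, and scale time so that follow-up ends at 1. Let $T_1$ and $T_2$ be the potential times to illness and to death in that arm. A time equals $\infty$ if the event does not occur in $[0,1]$. Let $Z$ be a Euclidean vector of baseline covariates with unrestricted law.

Let $C$ be the censoring time for subjects in the chosen arm, and put $C=0$ for all others. Then
$$G(t|Z)=P(C>t\mid Z),\qquad G(0-|Z)=1,$$
is the product of the treatment probability and the censoring survival function. We omit outcomes from the other arm. They would not affect the lower bounds, where they can be given a fixed law.

The observation $O$ consists of $Z$, the exit time $X=\min(T_2,C,1)$, the reason for exit, and $T_1$ if $T_1<X$. The competing risks observation $O^{\rm cr}$ is the same record stopped at $\min(T_1,X)$. We have $n$ independent observations, and $\mathbb P_n$ denotes the sample mean.

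Write
$$F_1(s)=P(T_1\le s),\qquad S_2(t)=P(T_2>t),\qquad H(s,t)=P(T_1\le s,\,T_2>t).$$
Here $(s,t)$ ranges over $\mathcal D=\{0\le s\le t\le1\}\cup(\{\infty\}\times[0,1])$, so that $H(\infty,t)=S_2(t)$. Illness-free survival is $S(t)=S_2(t)-H(t,t)$. The hazard of death at $t$ after illness at $s$ is $\lambda_3(t|s)$. Conditional versions carry the argument $Z$. Fix constants $0<\kappa\le1/10$ and $L\ge2$.

**Assumption A.** Almost surely:

1. (conditional independence) $C\perp(T_1,T_2)\mid Z$.
2. (positivity) $G(1|Z)\ge\kappa$ and $S_2(1|Z)\ge\kappa$.
3. (bounded rates) Given $Z$, both event times have densities on $[0,1]$, and that of $T_1$ is at most $L$. Death after illness has a hazard $\lambda_3(t|s,Z)\le L$.

Condition A1 follows from the exchangeability and censoring assumptions of Qin et al. No smoothness in time or in $Z$ is assumed.

We are given measurable, right-continuous fitted curves with values in $[0,1]$:

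- $\hat G$ and $\hat S_2=\hat H(\infty,\cdot)$ are nonincreasing and at least $\kappa$, with $\hat S_2(0|Z)=1$;
- $\hat F_1(s|Z)$, and $\hat H(s,t|Z)$ for $s\le t$, are nondecreasing in $s$ and vanish at $s=0$.

The fits may be step functions and need not come from one joint law. We treat them as fixed, which amounts to conditioning on a training sample. Their errors at $Z$ are
$$e_F=\max\Big(\sup_{[0,1]}|\hat F_1-F_1|,\ \sup_{\mathcal D}|\hat H-H|\Big),\qquad e_S={\rm TV}(\hat S_2-S_2),\qquad e_G=\sup_{[0,1]}|\hat G-G|,$$
where TV is total variation over $[0,1]$.

**Assumption B.** $E(e_F^2)\le\epsilon^2$, $E(e_S^2)\le\eta^2$ and $E(e_G^2)\le\delta^2$.

Throughout, for some fixed $\gamma_0\in(0,1)$,
$$n^{-1}\le\epsilon\le n^{-\gamma_0},\qquad 0<\delta\le n^{-\gamma_0},\qquad \epsilon\le\eta\le2 .$$
Total variation enters only for all-cause mortality, and $\eta=2$ makes that condition void. Bounds written with $\lesssim$ or $\asymp$ hold for all large $n$, with constants depending only on $\kappa$, $L$, $\gamma_0$ and the estimand.

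The next assumption is used only where stated.

**Assumption C** (marginal Markov). $\lambda_3(t|s)=\lambda_3(t)$ for $s<t$, and $F_1(s)\ge\kappa s$ on $[0,1]$.

We consider estimands $\psi=E(Y)$ with
$$Y=\int_{\mathcal D}\mathbf 1(T_1\le s,T_2>t)\,d\nu(s,t)+w(T_1)\mathbf 1(T_1\le1),\tag{1}$$
where $\nu$ is a finite signed measure and $w$ has bounded variation. We identify functions $w$ that agree almost everywhere. The cumulative incidences of illness and of death without illness are
$${\rm CIF}_1=F_1(1),\qquad {\rm CIF}_2=1-S_2(1)+H(1,1)-F_1(1),\tag{2}$$
with $w=1$ and $w=-1$, respectively. In general, $w(t-)$ is the change in $Y$ when an illness is inserted immediately before a death at $t$.

Illness-free survival, prevalence and mean time lived with illness all have $w=0$. So do both terms of the ratio in the landmark risk $1-H(t_1,t)/H(t_1,t_1)$, which under Assumption C is the third risk of Qin et al.

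### 2.2 Delaying the censoring weight

Define
$$\hat W(t)=\frac{\mathbf 1(C>t)}{\hat G(t|Z)},\qquad \hat W(0-)=1,\qquad \hat M(t)=\int_{[0,t]}\frac{\mathbf 1(T_2>r)}{\hat S_2(r|Z)}\,d\hat W(r),$$
and, for $(s,t)\in\mathcal D$,
$$U_{s,t}=\mathbf 1(T_1\le s,T_2>t)\hat W(t)-\hat H(s,t|Z)\hat M(t).\tag{3}$$
This is the AIPCW transformation of Qin et al., with their time $T^u$ taken to be $\min(T_2,t)$. The jump of $\hat W$ at zero supplies the augmentation for treatment.

For the second term of (1), let $t_k=k/K$ and $I_k=(t_{k-1},t_k]$. We weight an illness at the end of its interval, or at death if that comes sooner:
$$U_w=\sum_{k=1}^K\Big\{w(T_1)\mathbf 1(T_1\in I_k)\hat W(t_k\wedge T_2)-\hat M(t_k)\int_{I_k}w\,d\hat F_1(\cdot|Z)\Big\}.\tag{4}$$
Both (3) and (4) are functions of $O$. The weight in (4) cannot be computed from $O^{\rm cr}$. The estimator is
$$\hat\psi_K=\mathbb P_nU,\qquad U=\int_{\mathcal D}U_{s,t}\,d\nu+U_w .$$
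For ${\rm CIF}_1$ it needs only the univariate curves $\hat F_1$, $\hat S_2$ and $\hat G$.

**Lemma 1** (Remainder). *Under Assumption A, $U$ is bounded uniformly in $K$, and*
$$|E(U_{s,t}|Z)-H(s,t|Z)|\lesssim e_G\big\{|\hat H-H|(s,t|Z)+\hat H(s,t|Z)\,e_S\big\},\tag{5}$$
$$\Big|E(U_w|Z)-\int_0^1w\,dF_1(\cdot|Z)\Big|\lesssim e_G\big(Ke_F+K^{-1}+e_S\big).\tag{6}$$

Each interval contributes one product of errors to (6). The term $K^{-1}$ comes from subjects who fall ill and die in the same interval. The choice $K\asymp\epsilon^{-1/2}$ balances the two.

To describe the limit, let $W(t)=\mathbf 1(C>t)/G(t|Z)$ and let
$$Y_r=\int_{t\ge r}\mathbf 1(T_1\le s,T_2>t)\,d\nu+w(T_1)\mathbf 1(r\le T_1\le1)$$
be the part of $Y$ that accrues from time $r$ onward. Put $\mu(r)=E(Y_r\mid T_2>r,Z)$ and
$$\phi=Y+\int_{[0,1]}\mathbf 1(T_2>r)\{Y_r-\mu(r)\}\,dW(r),\qquad V^*={\rm Var}(\phi).\tag{7}$$

**Lemma 2** (Asymptotic linearity). *Suppose that $K\to\infty$ and $\sqrt n\,\delta(K\epsilon+K^{-1}+\eta)\to0$, or that $w=0$ and $\sqrt n\,\delta\eta\to0$. Then, uniformly under Assumptions A and B, $\sqrt n(\hat\psi_K-\mathbb P_n\phi)\to0$ in mean square. Moreover $E(\phi)=\psi$, and the sample variance of $U$ is consistent for $V^*$.*

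For example, $K=\lceil n^{1/6}\rceil$ works whenever $\epsilon,\delta=o(n^{-1/3})$ and $\eta=O(n^{-1/6})$.

## 3 Minimax rates

For given fits, let $\mathcal P$ be the set of laws satisfying Assumptions A and B. The minimax risk is
$$\mathcal R_n=\sup_{\rm fits}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P}E_P|\hat\psi-\psi(P)|.$$
The estimator may use the fits, the constants and the error bounds.

**Theorem 1** (Three rates). *Let $\psi$ be ${\rm CIF}_1$ or ${\rm CIF}_2$.*

*(a) With observations $O^{\rm cr}$, whether or not Assumption C is added to $\mathcal P$,*
$$\mathcal R_n\asymp n^{-1/2}+\min(\epsilon,\delta).$$

*(b) With observations $O$,*
$$\mathcal R_n\asymp n^{-1/2}+\min\{\epsilon,\ \delta(\eta+\sqrt\epsilon)\}.$$

*(c) With observations $O$ and Assumption C added to $\mathcal P$,*
$$\mathcal R_n\asymp n^{-1/2}+\min\{\epsilon,\ \delta(\eta+\epsilon\log n)\}.$$

For given fits, part (a) applies to the estimators of Qin et al. Their rate double robustness therefore needs more than supremum-norm rates. At $\eta=2$ all three rates coincide, so some condition on all-cause mortality is necessary for an improvement. For part (b), a mild condition on the true law is enough.

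**Corollary 1.** *In Theorem 1(b), drop the condition on $e_S$, and assume instead that the conditional density of $T_2$ has total variation at most $L$ on $[0,1]$. Then $\mathcal R_n\asymp n^{-1/2}+\min(\epsilon,\delta\sqrt\epsilon)$.*

The next theorem identifies the source of the square root.

**Theorem 2** (Estimands with a product rate). *Consider an estimand (1) and observations $O$, without Assumption C. If $w=0$, then $\mathcal R_n\lesssim n^{-1/2}+\delta\eta$. If $w\ne0$ and $\eta\le\sqrt\epsilon$, then*
$$\mathcal R_n\asymp n^{-1/2}+\min(\epsilon,\delta\sqrt\epsilon).$$

In particular, take $\eta=\epsilon$. The bound $n^{-1/2}+\epsilon\delta$ then holds for all polynomial error rates if and only if $w=0$. The landmark risk of death after illness is thus a ratio of two rate doubly robust estimands, while neither cumulative incidence is rate doubly robust.

The difficulty comes from illnesses followed quickly by death. Assumption C ties these cases to the longer survivors. With $\Lambda_3(t)=\int_0^t\lambda_3$, it gives
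$$R(s):=\frac{H(s,s)}{H(s,1)}=e^{\Lambda_3(1)-\Lambda_3(s)},\qquad {\rm CIF}_1=\int_0^1R(s)\,H(ds,1).\tag{8}$$
This is a form of the link between Markov models and random truncation (Keiding and Gill, 1990). It expresses ${\rm CIF}_1$ through estimands with $w=0$.

To use (8), first replace $\hat H(s,t|Z)$, for $s\le t$, by $\inf_{0\le x\le s}\{\hat H(x,t|Z)+L(s-x)\}$. Take $K=\lceil n^{2/3}\rceil$ and put $\hat A_k=\mathbb P_nU_{t_k,t_k}$ and $\hat B_k=\mathbb P_nU_{t_k,1}$. Let $\hat R_k$ be $\hat A_k/\hat B_k$ truncated to $[0,2e^L]$, with $\hat R_k=0$ if $\hat B_k\le0$. Define
$$\hat\psi^{\rm M}=\sum_{k=1}^K\hat R_k(\hat B_k-\hat B_{k-1}).$$

**Lemma 3** (Markov estimator). *Under Assumptions A–C,*
$$E|\hat\psi^{\rm M}-{\rm CIF}_1|\lesssim n^{-1/2}+\delta(\eta+\epsilon\log n).$$
*If the last term is $o(n^{-1/2})$, then $\hat\psi^{\rm M}-{\rm CIF}_1=\mathbb P_n\zeta_n-E\zeta_n+o_P(n^{-1/2})$ for functions $\zeta_n(O)$ with uniformly bounded fourth moments. The standardized estimator is then asymptotically normal, provided ${\rm Var}(\zeta_n)$ stays away from zero.*

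## 4 The minimax variance

Under coarsening at random, the efficient influence function has the form (7), centered, with $\mu(r)$ replaced by $m(r)$. Here $m(r)$ is the conditional mean of $Y_r$ given $Z$ and the whole event history up to $r$ (Robins and Rotnitzky, 1992). Its variance $V_{\rm eff}$ is also the information bound under Assumption A1, because the censoring mechanism factors out of the likelihood.

Given $(T_1,T_2,Z)$, the process $W$ is a martingale with second moment $1/G$. Therefore
$$V^*={\rm Var}(Y)+E\int_{[0,1]}\mathbf 1(T_2>r)\{Y_r-\mu(r)\}^2\,d\{1/G(r|Z)\},\tag{9}$$
$$V^*-V_{\rm eff}=E\int_{[0,1]}\mathbf 1(T_2>r)\{m(r)-\mu(r)\}^2\,d\{1/G(r|Z)\}.\tag{10}$$
We show that this loss is unavoidable.

Given $Z$, let $f_2=-S_2'$. For $s\le t$ let $h(s,t)=\partial_sH(s,t)$ and $q(s,t)=-\partial_th(s,t)$. Thus $q$ is the joint density of illness and subsequent death, and $h(s,s)$ is the density of illness.

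**Assumption D** (a smooth law $P_0$). The covariate law is atomless, and Assumption A holds with uniformly strict inequalities. Uniformly in $Z$, the functions $f_2$, $q$, $h(\cdot,1)$ and $G'$ are bounded and have bounded continuous first derivatives on their closed domains. Also uniformly in $Z$, each of
$$q,\qquad h(\cdot,1),\qquad f_2(t)-\int_0^tq(s,t)\,ds,\qquad S(1),\qquad -G',\qquad 1-G(0)\tag{11}$$
is bounded away from zero.

**Theorem 3** (Exact constant). *Let the fits be the curves of a law $P_0$ satisfying Assumption D. Let $\mathcal P^{\rm loc}$ consist of the laws in $\mathcal P$ whose covariate law is within $\epsilon$ of that of $P_0$ in total variation. If $\sqrt n\min(\epsilon,\delta)\to\infty$, then for every estimand (1) and every sequence of estimators based on $O$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P^{\rm loc}}\sqrt n\,E_P|\hat\psi-\psi(P)|\ \ge\ E\big|N\{0,V^*(P_0)\}\big| .$$
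*Suppose also that $\sqrt n\,\delta(\eta+\sqrt\epsilon)\to0$, or that $w=0$ and $\sqrt n\,\delta\eta\to0$. Then $\hat\psi_K$ with $K=\lceil\epsilon^{-1/2}\rceil$ attains this bound as a limit.*

For ${\rm CIF}_1$, the difference (10) equals
$$E\int_0^1\{F_1(1|Z)-F_1(r|Z)\}^2\Big\{\frac1{S(r|Z)}-\frac1{S_2(r|Z)}\Big\}\,d\{1/G(r|Z)\},$$
which is strictly positive under Assumption D. Root-$n$ inference is then possible, but no estimator is uniformly efficient in the classical sense.

The price can be modest. When all three transition rates and the censoring rate equal one, and the treatment probability is $1/2$, direct integration gives $V^*\approx0.780$ and $V_{\rm eff}\approx0.749$.

Theorem 3 also supports one feature of the construction of Qin et al. The augmentation in (3) conditions only on being alive, and ignores illness history. Classically this is inefficient. Under the conditions of Theorem 3 it is exactly minimax.

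## 5 Discussion

Post-illness follow-up and the marginal Markov assumption are both unnecessary for identifying the cumulative incidence. Nevertheless, each changes how accurately the nuisance curves must be learned.

The improvement relies on Assumption A1, under which dropout does not depend on illness once $Z$ is given. Estimators of the first two risks that stop at the first event remain valid if dropout changes after illness. The delayed estimator need not.

The lower bounds concern what follows from error bounds on the fitted curves. They do not rule out better results under smoothness in $Z$, or when all transition hazards are estimated in stronger norms. We have not determined the rate under a conditional Markov assumption, the exact constant under Assumption C, or whether one can adapt to unknown error bounds. We have not studied finite sample performance.

## Supplementary Material

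### S1 Proofs for the delayed estimator

If $f$ has bounded variation on an interval $I$ and $\lambda$ is a finite signed measure, then
$$\Big|\int_If\,d\lambda\Big|\le\Big\{\sup_I|f|+{\rm TV}_I(f)\Big\}\sup_{I'}|\lambda(I')|,\tag{S1}$$
where $I'$ ranges over subintervals of $I$. To see this, write $f$ as a constant plus a difference of monotone functions, and integrate over their level sets. In this section all curves are conditional on $Z$.

*Proof of Lemma 1.* Including its jump at zero, $\hat W$ has variation at most $2/\kappa$. Hence $|\hat M|\le2/\kappa^2$, and $U$ is bounded.

Let $\rho=G/\hat G$ and $\rho(0-)=1$. Then $|\rho-1|\le e_G/\kappa$ and $E\{\hat W(t)\mid T_1,T_2,Z\}=\rho(t)$. By Assumption A1 and Fubini's theorem,
$$E\{\hat M(t)|Z\}=\rho(t)-1+D(t),\qquad D(t)=\int_{[0,t]}(S_2/\hat S_2-1)\,d\rho .$$
The integrand has supremum at most $e_S/\kappa$ and variation at most $2e_S/\kappa$. Thus (S1) gives $|D|\lesssim e_Se_G$. Substitution in (3) yields
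$$E(U_{s,t}|Z)-H(s,t)=(H-\hat H)(s,t)\{\rho(t)-1\}-\hat H(s,t)D(t),\tag{S2}$$
which proves (5). Similarly,
$$\begin{aligned}E(U_w|Z)-\int w\,dF_1={}&\sum_k\{\rho(t_k)-1\}\int_{I_k}w\,d(F_1-\hat F_1)-\sum_kD(t_k)\int_{I_k}w\,d\hat F_1\\&+\sum_kE\big[w(T_1)\mathbf 1(T_1\in I_k)\{\rho(t_k\wedge T_2)-\rho(t_k)\}\mid Z\big].\end{aligned}$$
By (S1), the first sum is $O(Ke_G\sup|\hat F_1-F_1|)$. The second is $O(e_Se_G)$. The third is $O(e_G/K)$, because Assumption A3 gives
$$P(T_1\in I_k,\,T_2<t_k\mid Z)\le(L/K)\,P(T_1\in I_k\mid Z).\qquad\square$$

*Proof of Lemma 2.* Since $W(t)=1+\int_{[0,t]}dW$, we can write (7) as
$$\phi=\int\mathbf 1(T_1\le s,T_2>t)W(t)\,d\nu+w(T_1)\mathbf 1(T_1\le1)W(T_1)-\int\mathbf 1(T_2>r)\mu(r)\,dW(r).\tag{S3}$$
This is a function of $O$. Its mean is $\psi$ by (7) and the martingale property of $W$. The augmentation in $U$ is $\int\mathbf 1(T_2>r)\hat\mu(r)\,d\hat W(r)$, where
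$$\hat\mu(r)=\hat S_2(r)^{-1}\Big\{\int_{t\ge r}\hat H\,d\nu+\sum_{k:\,t_k\ge r}\int_{I_k}w\,d\hat F_1\Big\}.$$

By (S1) and Assumption A3, $\sup|\hat\mu-\mu|\lesssim e_F+K^{-1}$. Also $\sup|\hat W-W|\lesssim e_G$, and both $\hat W$ and $\mathbf 1(T_2>r)\mu(r)$ have bounded variation. By (S1), the two augmentations differ by $O(e_F+e_G+K^{-1})$.

The weighted terms differ by $O(e_G)$ plus a bounded term of order $\sum_k\mathbf 1(T_1\in I_k){\rm TV}_{I_k}(W)$. Its mean is $O(K^{-1})$ by Assumptions A1 and A3. This term is absent if $w=0$, as is the term $K^{-1}$ above. Hence $E(U-\phi)^2\to0$ uniformly.

Lemma 1 and the Cauchy–Schwarz inequality give $\sqrt n\,E(U-\phi)\to0$. The conclusions follow because $U$ and $\phi$ are bounded. $\square$

### S2 Proof of Lemma 3

Under Assumption C,
$$H(s,t)=\int_0^se^{\Lambda_3(x)-\Lambda_3(t)}\,dF_1(x),$$
which gives (8). The marginal hazard is an average of conditional hazards, so it is at most $L$. Therefore $R$ is Lipschitz with values in $[1,e^L]$.

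Put $A_k=H(t_k,t_k)$, $B_k=H(t_k,1)$ and $R_k=R(t_k)$, and let $\Delta$ denote a backward difference in $k$. Then
$$B_k\ge\kappa e^{-L}t_k,\qquad 0\le\Delta B_k\le L/K,\qquad \Big|{\rm CIF}_1-\sum_kR_k\Delta B_k\Big|\lesssim K^{-1}.$$

The preliminary modification of $\hat H$ is nonexpansive in the supremum norm and fixes the true curve. It therefore does not increase $e_F$. The modified curve is nondecreasing and $L$-Lipschitz in $s$, and vanishes at zero. In particular $\hat H\le Ls$, $|\hat H-H|\le\min(e_F,Ls)$ and $EU_{s,t}^2\lesssim s$.

Let $x_k=(|\hat A_k-A_k|+|\hat B_k-B_k|)/B_k$. By (5),
$$\|x_k\|_2\lesssim(nt_k)^{-1/2}+\delta\min(\epsilon/t_k,1)+\delta\eta.\tag{S4}$$
Taking differences in (S2), and using $e_S\le2$, also gives
$$\|\Delta(\hat B-B)_k\|_2\lesssim(nK)^{-1/2}+\delta/K.\tag{S5}$$
Write $r_n=n^{-1/2}+\delta(\eta+\epsilon\log n)$. By (S4), both $K^{-1}\sum_k\|x_k\|_2$ and $\max_k\|\hat B_k-B_k\|_2$ are $O(r_n)$.

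Next,
$$|\hat R_k-R_k|\lesssim x_k,\qquad \Big|\hat R_k-R_k-\frac{\hat A_k-R_k\hat B_k}{B_k}\Big|\lesssim x_k^2 .\tag{S6}$$
If $x_k\le e^{-L}/2$, truncation is inactive and both bounds follow by expanding the ratio. Otherwise they follow from the boundedness of $\hat R_k$ and $R_k$.

Up to the discretization error $O(K^{-1})$, the estimation error is
$$\sum_kR_k\Delta(\hat B-B)_k+\sum_k(\hat R_k-R_k)\Delta B_k+\sum_k(\hat R_k-R_k)\Delta(\hat B-B)_k .$$
We bound the three sums in mean absolute value. Summation by parts bounds the first by $O(r_n)$. The second is $O(r_n)$ by (S6). By (S5), (S6) and Cauchy–Schwarz, the third is $O[\{(K/n)^{1/2}+\delta\}r_n]=o(r_n)$. This proves the risk bound.

Now suppose $\delta(\eta+\epsilon\log n)=o(n^{-1/2})$. Linearizing the second sum by (S6) costs at most a constant times
$$K^{-1}\sum_kEx_k^2\lesssim n^{-1}\log n+\delta^2\epsilon+\delta^2\eta^2=o(n^{-1/2}).$$
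The linear terms have bias $O\{\delta(\eta+\epsilon\log n)\}$ by (5). Their centered part is $\mathbb P_n\zeta_n-E\zeta_n$, where
$$\zeta_n=\sum_k\Big\{R_k(U_{t_k,1}-U_{t_{k-1},1})+(U_{t_k,t_k}-R_kU_{t_k,1})\frac{\Delta B_k}{B_k}\Big\}.$$
Since $\Delta B_k/B_k\lesssim1/k$, we have $|\zeta_n|\lesssim1+\mathbf 1(T_1\le1)\log(1/T_1)$. Its fourth moment is bounded by Assumption A3, and Lyapunov's theorem applies. $\square$

### S3 Upper bounds in Theorems 1 and 2 and Corollary 1

The plug-in estimator $\mathbb P_n(\int\hat H\,d\nu+\int w\,d\hat F_1)$ uses only the covariates. By (S1) its risk is $O(n^{-1/2}+\epsilon)$.

The sample means of $\mathbf 1(T_1\le1)\hat W(T_1)$ and $\mathbf 1(T_1=\infty,T_2\le1)\hat W(T_2)$ use only $O^{\rm cr}$. They estimate ${\rm CIF}_1$ and ${\rm CIF}_2$ with risk $O(n^{-1/2}+\delta)$.

By Lemma 1, $\hat\psi_K$ with $K=\lceil\epsilon^{-1/2}\rceil$ has risk $O\{n^{-1/2}+\delta(\eta+\sqrt\epsilon)\}$. The term $\sqrt\epsilon$ is absent if $w=0$. Under Assumption C use Lemma 3, combined with (2) and (5) for ${\rm CIF}_2$. Choosing the best applicable estimator gives all upper bounds in Theorems 1 and 2.

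For Corollary 1, replace $\hat S_2$ by its linear interpolant at the points $t_k$, with $K=\lceil\epsilon^{-1/2}\rceil$. The interpolants of $\hat S_2$ and $S_2$ differ by at most $2Ke_F$ in total variation. The interpolant of $S_2$ differs from $S_2$ by at most ${\rm TV}(f_2)/K\le L/K$. Thus the new fit has $\|e_S\|_2\lesssim\sqrt\epsilon$.

The supremum error of the new fit is at most $e_S$, and the term $Ke_F$ in (6) involves only $\hat F_1$. The bias is therefore $O(\delta\sqrt\epsilon)$.

### S4 A reduction to hidden variables

Fix an atomless covariate law. For $\xi\in[0,1]$, suppose we are given a conditional event law and a censoring curve, measurable in $(z,\xi)$. Require Assumptions A2 and A3, and $e_F\le\epsilon$, $e_S\le\eta$, $e_G\le\delta$, for every $(z,\xi)$.

Draw an unobserved uniform $\xi$ independently of $Z$. Then draw the event times and $C$ independently given $(Z,\xi)$. Let $Q$ be the law of the resulting observation and $\bar\psi=E(Y)$. We call $(Q,\bar\psi)$ a *hidden pair*.

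**Lemma 4.** *For every hidden pair and every bounded estimator,*
$$\sup_{P\in\mathcal P}E_P|\hat\psi-\psi(P)|\ge E_{Q^n}|\hat\psi-\bar\psi|.$$
*The supremum may be restricted to the given covariate law. If the family does not depend on $z$ and its average event law satisfies Assumption C, the supremum may also be restricted to Assumption C.*

*Proof.* Choose a measurable function $v$ such that $v(Z)$ is uniform on $(0,1]$. Draw independent uniforms $\xi_1,\dots,\xi_N$ and set
$$\xi(z)=\{Nv(z)+\xi_{\lceil Nv(z)\rceil}\}\bmod1 .$$
Using the laws indexed by $(z,\xi(z))$ defines a random $P\in\mathcal P$.

With probability at least $1-n^2/N$, the $n$ cell labels $\lceil Nv(Z_i)\rceil$ are distinct. Given such covariates, the $\xi(Z_i)$ are independent uniforms. Thus the average of $P^n$ is within $n^2/N$ of $Q^n$ in total variation.

Also, $\psi(P)$ is a sum of $N$ independent terms of size $O(1/N)$ and has mean $\bar\psi$. Letting $N\to\infty$ with $n$ fixed proves the inequality.

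Finally, $\xi(Z)$ is exactly uniform for every value of $(\xi_1,\dots,\xi_N)$. If the family does not depend on $z$, every such $P$ therefore has the average event law as its marginal. $\square$

Restricting to bounded estimators loses nothing, since $\psi$ is bounded. Two hidden pairs with the same $Q$ thus bound the minimax risk below by half the difference of their values.

We describe an event law by $f_2$, $q$ and $h(\cdot,1)$, with $h(s,t)=h(s,1)+\int_t^1q(s,r)\,dr$. These functions define a law whenever the first four quantities in (11) are nonnegative. At a law satisfying Assumption D, every sufficiently small uniform perturbation of them is therefore valid, and it preserves Assumptions A2 and A3.

Given $Z$, the law of $O$ in a hidden pair is determined by the four functions
$$\begin{aligned}y(t)&=E_\xi\{G(t)S_2(t)\},&p(t)&=E_\xi\{G(t)f_2(t)\},\\y_1(s,t)&=E_\xi\{G(t)h(s,t)\},&p_1(s,t)&=E_\xi\{G(t)q(s,t)\}.\end{aligned}\tag{S7}$$
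Indeed, $y$ is the probability of remaining under observation and $p$ is the density of observed deaths. Together they determine the law of the time and reason of exit. The functions $y_1$ and $p_1$ do the same for subjects seen to fall ill at $s$. Subtraction gives the law for the remaining subjects.

### S5 Lower bounds in Theorems 1 and 2 and Corollary 1

In Steps 1–5 the covariate law is atomless, and the fits are the curves of the reference law
$$S_{2,0}(t)=e^{-t},\qquad h_0(s,t)=q_0(s,t)=e^{-s-t},\qquad G_0(t)=e^{-t}/2 .$$
All its transition rates equal one, and it satisfies Assumptions C and D. Its illness density is $e^{-2s}>\kappa$, so small perturbations preserve $F_1(s)\ge\kappa s$.

We construct hidden pairs whose observed law is exactly the reference law. Below, $c>0$ is a sufficiently small constant and $\sigma$ is a fair random sign. All hidden variables can be generated from one uniform $\xi$.

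**Step 1: a cancellation identity.** Let $b:[0,1]\to[-1,1]$ be Lipschitz. Let $u(s,t)\ge0$ be supported on finitely many blocks in $\{s<t\}$, with three properties:

- each block lies in $I\times I$ for its own interval $I$, and these intervals are disjoint;
- on successive intervals, $b$ is constant and alternately equal to $1$ and $-1$;
- the masses of $u$ on successive blocks are monotone and at most $u_*$.

For $\beta>0$, keep $f_2$ and $h(\cdot,1)$ unchanged and put
$$G_\sigma=G_0(1+\sigma\beta b),\qquad q_\sigma(s,t)=q_0(s,t)+\{\sigma b(t)-\beta\}u(s,t).\tag{S8}$$
These are valid if $\sup u$ and $\beta(1+\sup|b'|)$ are small.

If $s\le r\le t$ and $u(s,t)\neq0$, then $b(r)b(t)=1$. Hence, for all $s\le r\le t$,
$$E_\sigma\{G_\sigma(r)q_\sigma(s,t)\}=G_0(r)\big[q_0(s,t)+\beta\{b(r)b(t)-1\}u(s,t)\big]=G_0(r)q_0(s,t).$$
Taking $r=t$ shows that $p_1$ is unchanged. Integrating over $t>r$ shows the same for $y_1$. The functions $y$ and $p$ are unchanged because $E_\sigma G_\sigma=G_0$. So $O$ has the reference law, although the average of $q_\sigma$ is $q_0-\beta u$.

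The errors satisfy
$$e_S=0,\qquad e_G\le\beta,\qquad e_F\le4u_*+\beta\iint u .\tag{S9}$$
For the last bound, the change in $F_1$ or $H$ is a difference of at most two integrals of $q_\sigma-q_0$ over quadrants $\{s\le x,\,t\le x'\}$. Such a quadrant contains every block whose interval lies left of $x\wedge x'$, misses every block to the right, and cuts at most one. The complete blocks contribute to $\iint bu$ an alternating sum with monotone terms, whose absolute value is at most $u_*$. The cut block contributes at most $u_*$.

**Step 2: the term $\min(\epsilon,\delta\sqrt\epsilon)$.** Suppose $w\ne0$. Since $w$ has bounded variation, there is an interval on which it has one sign and $|w|\ge w_0>0$. Divide this interval into $2N$ parts of equal length $\ell$, where $N=\lceil\epsilon^{-1/2}\rceil$. Then $\ell\asymp\sqrt\epsilon$ and $\ell\le\sqrt\epsilon$.

Let $b$ equal $1$ and $-1$ alternately on the $N$ odd-numbered parts. Make it linear between them and constant outside. Let $u(s,t)=c$ if $s<t$ lie in the same odd-numbered part, and $u=0$ otherwise. Take $\beta=c\min(\delta,\ell)$.

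Here $u_*=c\ell^2/2$, $|b'|\le2/\ell$ and $\beta\iint u\le c^2\ell^2$. By (S9) we obtain a hidden pair.

On average, mass $\beta u$ moves from $(s,t)$ to $(\infty,t)$. By (1),
$$Y(s,t)-Y(\infty,t)=w(s)+\nu\{(s',t'):s\le s'\le t'<t\}.$$
Integrated against $u$, the first term has absolute value at least $w_0Nu_*$. The second has absolute value at most $|\nu|(\mathcal D)u_*$, because the parts are disjoint. The estimand therefore changes by at least
$$\beta u_*\{w_0N-|\nu|(\mathcal D)\}\asymp\beta\ell\asymp\min(\delta\sqrt\epsilon,\epsilon).$$
Since $f_2=e^{-t}$ throughout, this bound also applies to Corollary 1.

**Step 3: the term $\epsilon\delta\log n$ under Assumption C.** We randomize $(b,u)$ in Step 1 so that the average law is Markov.

Let $N=\lfloor(\gamma_0/2)\log_4n\rfloor$. Put $\Gamma_l=(2^{-l},2^{1-l}]$ for $1\le l<N$ and $\Gamma_N=(0,2^{1-N}]$. For $l\le N$, put $J_l=(3\cdot2^{-l-1},2^{1-l}]\subset\Gamma_l$.

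Independently of $\sigma$, draw a pair $(k,j)$ with $k\ge2$ and $0\le j<k$, with probability $c_k=1/\{k^2(k-1)\}$. These probabilities sum to one. Set $b=(-1)^{\lfloor(l-j)/k\rfloor}$ on $J_l$. Make $b$ linear between successive $J_l$ and constant to the left of $J_N$.

For each $l\ge1$ with $l\equiv j\pmod k$ and $l+k-2\le N$, create the block
$$u(s,t)=c\,\epsilon\,c_k^{-1}4^le^{-s}\quad\text{on}\quad\{s\in\Gamma_{l+k-2},\ t\in J_l,\ s<t\}.$$

We check the requirements of Step 1. The signs on $J_l,\dots,J_{l+k-1}$ agree, as far as these intervals are defined. So $b$ is constant on the interval $\Gamma_l\cup\dots\cup\Gamma_{l+k-2}$. These intervals are disjoint and their signs alternate.

Substituting $(s,t)=2^{-l}(s',t')$ shows that the block masses increase with $l$. The integrand becomes a fixed multiple of $\exp(-2^{-l}s')$, and the region is fixed, except that it is larger when $l+k-2=N$. Each mass is at most $c\,\epsilon\,c_k^{-1}2^{2-k}\lesssim c\epsilon$.

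Take $\beta=c\delta$. We have $\sup u\le c\epsilon(N+1)^34^N\to0$ and $\beta\sup|b'|\le c\delta2^{N+2}\to0$. Also $\beta\iint u\lesssim\delta N\epsilon=o(\epsilon)$. Thus we have a hidden pair with the reference observed law.

Each set $\{s\in\Gamma_i,\,t\in J_l,\,s<t\}$ with $i\ge l$ is a block for exactly one pair $(k,j)$. The average joint density is therefore
$$\bar q(s,t)=e^{-s}\Big\{e^{-t}-c\beta\epsilon\sum_{l=1}^N4^l\mathbf 1(t\in J_l)\Big\}.$$
Since $h(s,1)=e^{-s-1}$, the average $\bar h$ is $e^{-s}$ times a function of $t$. Hence $\bar q/\bar h$ does not depend on $s$, and Assumption C holds. Both cumulative incidences change in absolute value by
$$c\beta\epsilon\sum_{l=1}^N4^l\int_{J_l}(1-e^{-t})\,dt\ \ge\ c\beta\epsilon N/4\ \asymp\ \epsilon\delta\log n .$$

**Step 4: the term $\min(\epsilon,\delta\eta)$ under Assumption C.** Put
$$\omega=\eta/\epsilon,\qquad\alpha=c\epsilon,\qquad\beta=c\min(\delta,1/\omega),\qquad\theta=\alpha\beta\omega/2=c^2\min(\delta\eta,\epsilon)/2 .$$
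Define
$$S_{2,\xi}(t)=e^{-t-\theta t^2/2}\{1+\alpha t\sin(\omega t+2\pi\xi)\},\qquad G_\xi(t)=\tfrac12e^{-t+\theta t^2/2}\{1+\beta\cos(\omega t+2\pi\xi)\},$$
and $h_\xi(s,t)=e^{-s}S_{2,\xi}(t)$. These laws are valid because $\alpha\omega\le2c$ and $\beta\omega\le c$. Their errors satisfy $e_F\lesssim c\epsilon$, $e_S\lesssim c\eta$ and $e_G\lesssim c\delta$.

Averaging over the phase gives
$$y(t)=\tfrac12e^{-2t},\qquad p(t)=\tfrac12e^{-2t}(1+\theta t-\alpha\beta\omega t/2)=\tfrac12e^{-2t},$$
with $y_1=e^{-s}y$ and $p_1=e^{-s}p$. These are the reference values.

The average law has $\bar h(s,t)=e^{-s}e^{-t-\theta t^2/2}$ and is Markov. Its ${\rm CIF}_1$ is $\int_0^1e^{-2s-\theta s^2/2}ds$, which is lower than the reference value by an amount of order $\theta$. Its $S(1)$ is also lower, so ${\rm CIF}_2$ rises by at least as much.

**Step 5: the term $\min(\epsilon,\delta)$ for $O^{\rm cr}$ under Assumption C.** Let $N=\lceil1/\epsilon\rceil$, $\beta=c\min(\epsilon,\delta)$ and
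$$b(t)=\sin(6\pi Nt)\,\mathbf 1(1/3\le t\le2/3).$$
Then $\int_0^1b=0$, and the integral of $b$ over any interval is at most $\epsilon$ in absolute value.

Write $\varpi(t)=e^{-t}-e^{-2t}$ for the reference prevalence. Consider the Markov law with
$$\bar S_2=e^{-t},\qquad \bar F_1'=e^{-2t}-c\beta b^2,\qquad\bar\lambda_3=1-c\beta b^2/\varpi .$$
It is within $O(c\beta)$ of the reference law. Its prevalence is still $\varpi$, because $\varpi'=\bar F_1'-\bar\lambda_3\varpi$.

Keep its $f_2$ and $h(\cdot,1)$, and replace its joint density $\bar q$ by
$$q_\sigma(s,t)=\bar q(s,t)+3c\sigma\{b(s)\mathbf 1(t>2/3)+\mathbf 1(s<1/3)b(t)\}.$$
Take $G_\sigma=G_0(1+\sigma\beta b)$. Since $\beta\sup|b'|\lesssim c$, these laws are valid. They have $e_F\lesssim c\epsilon$, $e_S=0$ and $e_G\le\beta$, and their average event law is Markov.

Given $\sigma$, the densities of illness and of death without illness are $e^{-2t}+cb(\sigma-\beta b)$ and $e^{-2t}-cb(\sigma-\beta b)$. Thus $S(t)=e^{-2t}$. Since
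$$E_\sigma\{(1+\sigma\beta b)(\sigma-\beta b)\}=0,$$
the observation $O^{\rm cr}$ has the reference law. Each cumulative incidence changes in absolute value by $c\beta\int b^2=c\beta/6$.

**Step 6: the term $n^{-1/2}$.** Take two covariate strata with exact fits, censoring curve $G_0$, and different conditional values of $\psi$. Give the first stratum probability $1/2$ or $1/2+cn^{-1/2}$. The two sample laws have Kullback–Leibler divergence $O(c^2)$, so Le Cam's two-point bound gives risk of order at least $n^{-1/2}$.

For the cumulative incidences, use illness rates $1$ and $1/2$ in the two strata and set all death rates to one. Assumption C and the condition of Corollary 1 then hold. For general $w\neq0$, Step 2 with one fixed choice of its parameters supplies two laws with different values of $\psi$.

Steps 5 and 6 give the lower bound in Theorem 1(a). Steps 2, 4 and 6 give (b), and Steps 3, 4 and 6 give (c). Steps 2 and 6 give the lower bounds in Theorem 2 and Corollary 1. $\square$

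### S6 Proof of Theorem 3

*Lower bound.* We show that every smooth local perturbation of the observed law arises from a hidden pair. This includes perturbations in which censoring appears to depend on illness history.

Let $Q_0$ be the law of $O$ under $P_0$. Given $Z$, its sample space is a finite union of points, intervals and triangles. Let $g$ be bounded with $E_0g=0$, and continuously differentiable in the time variables on each closed piece, with derivatives bounded uniformly in $Z$. Such functions are dense among the mean-zero functions in $L_2(Q_0)$.

Put $dQ_\theta=(1+\theta g)\,dQ_0$, where $|\theta|\le B/\sqrt n$ for a fixed $B$. In this proof constants may also depend on $g$ and $P_0$.

Given $Z$, let $y,p,y_1,p_1$ be the at-risk probabilities and death densities of $Q_\theta$, as described after (S7). Define
$$\bar S_2(t)=\exp\Big(-\int_0^t\frac py\Big),\qquad\bar G=\frac y{\bar S_2},\qquad\bar h=\frac{y_1}{\bar G},\qquad\theta k=-\partial_t\bar h-\frac{p_1}{\bar G},$$
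with $k=0$ when $\theta=0$.

By Assumption D, $p$ and $p_1$ differ from their values at $\theta=0$ by $O(\theta)$, together with their first $t$-derivatives. The same holds for $y$ and $y_1$ with two $t$-derivatives, and hence for $\bar S_2$, $\bar G$ and $\bar h$. The expression defining $\theta k$ vanishes at $\theta=0$. Therefore $k$ and $\partial_tk$ are uniformly bounded.

Now set
$$S_{2,\xi}=\bar S_2,\qquad h_\xi=\bar h+c\epsilon\,k\sin(t/\epsilon+2\pi\xi),\qquad G_\xi=\bar G\Big\{1+\frac{2\theta}c\cos(t/\epsilon+2\pi\xi)\Big\}.$$
The density $q_\xi=-\partial_th_\xi$ is within $O(c+|\theta|)$ of that of $P_0$. The curve $G_\xi$ and its derivative converge uniformly to those of $P_0$, because $|\theta|/\epsilon\to0$. So these are valid laws for small fixed $c$ and large $n$. Moreover,
$$e_F\lesssim c\epsilon+|\theta|,\qquad e_S\lesssim|\theta|,\qquad e_G\lesssim|\theta|/c .$$
The covariate law of $Q_\theta$ is atomless and within $O(\theta)$ of that of $P_0$. Since $\sqrt n\min(\epsilon,\delta)\to\infty$, all constraints of $\mathcal P^{\rm loc}$ hold for large $n$.

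Averaging over the phase gives
$$\begin{aligned}E_\xi(G_\xi S_{2,\xi})&=y,&E_\xi(G_\xi f_{2,\xi})&=p,\\E_\xi(G_\xi h_\xi)&=y_1,&E_\xi(G_\xi q_\xi)&=\bar G(-\partial_t\bar h-\theta k)=p_1 .\end{aligned}$$
Thus $(Q_\theta,\bar\psi_\theta)$ is a hidden pair. Here $\bar\psi_\theta=\psi(\bar P_\theta)$, where $\bar P_\theta$ has conditional curves $(\bar S_2,\bar h,\bar G)$, conditionally independent censoring, and the covariate law of $Q_\theta$.

It remains to differentiate $\bar\psi_\theta$. Let $\phi_0$ be (7) at $P_0$. By (S3), its conditional mean depends only on $y$, $p$ and $y_1$. These functions are the same under $Q_\theta$ and $\bar P_\theta$.

Apply the calculation of Lemma 1 under $\bar P_\theta$, with the curves of $P_0$ as fits. The conditional bias of $\phi_0$ is the $\nu$-integral of (S2) plus
$$\int w(\rho-1)\,d(\bar F_1-F_{1,0})-\int wD\,dF_{1,0}.$$
Here $\rho-1$, $\bar H-H_0$ and the density of $\bar F_1-F_{1,0}$ are $O(\theta)$, while $D=O(\theta^2)$. Hence
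$$\bar\psi_\theta=E_{Q_\theta}\phi_0+O(\theta^2)=\psi(P_0)+\theta E_0(g\phi_0)+O(\theta^2).$$

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It concerns a one-parameter family that is differentiable in quadratic mean with information $I>0$, and a target with derivative $\dot\psi$. For absolute loss, it bounds the scaled risk below by $E|N(0,\dot\psi^2/I)|$. The risk is maximized over a finite set of values of $\sqrt n\,\theta$, and the supremum over finite sets is taken after the lower limit in $n$.

Here $I=E_0g^2$ and $\dot\psi=E_0(g\phi_0)$. By Lemma 4, the lower limit in Theorem 3 is at least
$$(2/\pi)^{1/2}\,|E_0(g\phi_0)|\,/\,(E_0g^2)^{1/2}.$$
Letting $g\to\phi_0-\psi(P_0)$ in $L_2(Q_0)$ proves the bound. If $V^*(P_0)=0$, there is nothing to prove.

*Attainment.* By (7) and the martingale property,
$$E(\phi^2|Z)=E(Y^2|Z)+\int_{[0,1]}\{E(Y_r^2|Z)-S_2(r|Z)\mu(r)^2\}\,d\{1/G(r|Z)\}.$$
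Expanding the square writes $E(Y_r^2|Z)$ in terms of $H$ and $F_1$, integrated against finite measures and functions of bounded variation. For the cross terms we use $P(T_1\le s,T_2>t)=H(t,t)+F_1(s)-F_1(t)$ when $t<s\le1$.

By (S1), both $E(Y^2|Z)$ and the integrand differ from their values under $P_0$ by $O(e_F)$, uniformly in $r$. The integrand also has bounded variation in $r$. A second use of (S1) shows that $E(\phi^2|Z)$ differs from its value under $P_0$ by $O(e_F+e_G)$. The same holds for $E(Y|Z)$. Therefore $V^*(P)\to V^*(P_0)$ uniformly on $\mathcal P^{\rm loc}$.

Since $\phi$ is uniformly bounded, the central limit theorem and uniform integrability give
$$\sqrt n\,E_P|\mathbb P_n\phi-\psi(P)|\to E|N\{0,V^*(P_0)\}|$$
along every sequence in $\mathcal P^{\rm loc}$. Lemma 2 transfers this limit to $\hat\psi_K$. $\square$
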